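# Core coincidence in cooperative interval games takes factorial time under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cooperative interval game has two natural cores. The core coincidence problem asks for conditions under which they give the same payoffs. We determine how hard such a condition must be to check when the worths of all $2^n$ coalitions are listed. Up to factors polynomial in the length of this list, coincidence can be decided in time $n!$. Under the Strong Exponential Time Hypothesis (SETH), it cannot be decided in time $(n!)^{1-\varepsilon}$ for any $\varepsilon>0$. The weaker Exponential Time Hypothesis (ETH) already excludes every polynomial-time test.

The same bounds hold for largeness of the core and for extendability of classical games, even exact ones. We also show that a player's extreme prekernel payoffs over all selections can be found in time $2^{O(n\log n)}$ and, under ETH, not in time $2^{o(n\log n)}$.

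## 1 Introduction

Players often have to agree on a division of profit before they know what each coalition can earn. A cooperative interval game describes this by giving every coalition an interval of possible worths.

There are two ways to carry the core over to this model. The *selection core* collects the cores of all classical games compatible with the intervals. The *interval core* promises every player an interval of payoffs. Alparslan Gök [1], see also [2], asked when the two produce the same payoff vectors. Bok and Hladík [5] named this the *core coincidence problem* and gave a criterion with one linear system for each point of the selection core. Bok [4] studied particular classes of games and left the general case open.

One would hope for a condition that can be read off the table of worths. Convexity, nonemptiness of the core and exactness can all be tested in time polynomial in the size of that table. We prove that core coincidence has no such test unless ETH fails. Under SETH, inspecting the vertices of the selection core one by one is essentially optimal.

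**Our results.** Games are always given by their full tables, and $O^*$ hides factors polynomial in the input length.

- Section 3 uses a selection convex game to store almost $\log_2 n$ variables of a sparse Boolean formula per player.
- Section 4 contains the main result. Core coincidence is decidable in time $O^*(n!)$, and an $O^*((n!)^c)$ algorithm would solve $k$-SAT with $\mu$ variables in time $O(2^{(c+\gamma)\mu})$ for all $k$ and $\gamma>0$. The lower bound holds even if all selections are exact and only the grand coalition is uncertain. Largeness and extendability obey the same bounds.
- Section 5 treats the prekernel, whose study for interval games was proposed in [4]. A player's extreme prekernel payoffs over all selections are computable in time $O^*(2^{O(n\log n)})$, which is optimal under ETH. The lower bound also applies to the nucleolus.

**Earlier work.** Large cores were introduced by Sharkey [18] and extendability by Kikuta and Shapley [12]. Characterizations of largeness appear in [8, 9], its relation to exactness in [3], and an algorithm for extendability in [13]. We know of no earlier superpolynomial lower bound for either property when the full table is given.

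Our algorithms build on known ideas: the vertex test for largeness [9] and the volume argument by which Derks and Kuipers [7] bound the number of vertices of a core. Lower bounds of the form $2^{\Omega(n\log n)}$ were developed for other problems in [6, 14], and our enumeration of labelings follows an idea of [6]. The main new ingredient is the encoding of Section 3.

## 2 Preliminaries

### 2.1 Classical cooperative games

A *game* on a set $N$ of $n\ge2$ players is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$, compare vectors coordinatewise, and denote restrictions to $S$ by $x|_S$ and $v|_S$.

**Definition 1.** *(Core)* Put $U(v)=\{x\in\mathbb R^N: x(S)\ge v(S)\text{ for all }S\subseteq N\}$. The core is $C(v)=\{x\in U(v):x(N)=v(N)\}$.

**Definition 2.** *(Classes)* A game $v$

- is *convex* if $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S,T$;
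- is *exact* if for every $S$ some $x\in C(v)$ has $x(S)=v(S)$;
- has a *large core* if for every $y\in U(v)$ some $x\in C(v)$ has $x\le y$;
- is *extendable* if for every nonempty $S$, each element of $C(v|_S)$ is the restriction of an element of $C(v)$.

Every vector of $U(v)$ lies above a minimal one. So the core is large if and only if it contains all minimal vectors of $U(v)$. A vector $x\in U(v)$ is minimal if and only if each player belongs to a coalition $S$ with $x(S)=v(S)$.

A game with a large core is extendable [12]. Indeed, complete $x\in C(v|_S)$ by sufficiently large payoffs outside $S$. Any core element below the resulting vector agrees with $x$ on $S$.

**Theorem 1.** *(Sharkey [18])* Every convex game has a large core.

### 2.2 Cooperative interval games

**Definition 3.** *(Interval game, selection)* An interval game $w$ assigns to every $S\subseteq N$ an interval $w(S)=[\underline w(S),\overline w(S)]$, with $w(\emptyset)=[0,0]$. A selection of $w$ is a game $v$ with $v(S)\in w(S)$ for all $S$. The game $w$ is *selection convex* if all its selections are convex.

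We identify classical games with interval games whose intervals are all degenerate.

**Definition 4.** *(The two cores)* The selection core $\mathcal{SC}(w)$ is the union of the cores of all selections. The interval core $\mathcal C(w)$ consists of the interval vectors $([l_i,u_i])_{i\in N}$ with $l\in C(\underline w)$, $u\in C(\overline w)$ and $l\le u$. It generates the set
$$\operatorname{gen}(\mathcal C(w))=\{x: l\le x\le u\text{ for some }l\in C(\underline w),\ u\in C(\overline w)\}.\tag{1}$$
The game is *core-coincident* if $\operatorname{gen}(\mathcal C(w))=\mathcal{SC}(w)$.

Choosing the lower worth for every proper coalition shows that
$$\mathcal{SC}(w)=\{x\in U(\underline w):x(N)\le\overline w(N)\}.\tag{2}$$
Thus $\mathcal{SC}(w)$ is a polytope containing the convex set $\operatorname{gen}(\mathcal C(w))$.

### 2.3 Complexity

The input lists the rational endpoints of all intervals. Its length is at least $2^n$, so $O^*$ absorbs factors $2^{O(n)}$. Logarithms are binary.

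ETH states that for some $c>0$, 3-SAT with $\mu$ variables has no $O(2^{c\mu})$ algorithm. SETH states that for every $c<1$ there is a $k$ such that $k$-SAT has no $O(2^{c\mu})$ algorithm [10].

**Theorem 2.** *(Sparsification lemma [10, 11])* For every $k$ and $\delta>0$ there is a $\Delta$ with the following property. Any $k$-CNF formula with $\mu$ variables can be written, in time $2^{\delta\mu}\mu^{O(1)}$, as a disjunction of at most $2^{\delta\mu}$ formulas in $k$-CNF on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.

## 3 Convexity

Both of our lower bounds use the fact that the game $T\mapsto|T|^2$ is convex with room to spare. Part 1 below is an instance of the criterion for selection convexity in [4, 5].

**Lemma 1.** Let $Y$ be a finite set.

1. The interval game $q$ with $q(T)=[\,|T|^2,|T|^2+1\,]$ for $\emptyset\ne T\subsetneq Y$ and $q(Y)=[\,|Y|^2,|Y|^2\,]$ is selection convex.
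2. For $x\in\mathbb R^Y$ put $e(T)=|T|^2-x(T)$ and $E=\max_Te(T)$. The sets with $e(T)>E-1$ form a chain under inclusion.

*Proof.* For incomparable $S$ and $T$,
$$|S\cup T|^2+|S\cap T|^2-|S|^2-|T|^2=2\,|S\setminus T|\,|T\setminus S|\ge2.$$
This gives part 1, as comparable sets satisfy the convexity inequality trivially. It also gives $e(S)+e(T)\le 2E-2$, and hence part 2. ∎

Fix $k$, $\Delta$ and $\delta\in(0,1)$. Let $\varphi$ be a $k$-CNF formula with nonempty clauses and $\mu$ variables, each occurring in at most $\Delta$ clauses. Put
$$r=\lceil(1-\delta)\log\mu\rceil,\qquad d=2^r.$$
We assume that $\mu$ is large, so that $d\ge4$.

We give each variable its own *address* $(j,t,\ell)$, consisting of a *page* $j$, a *cell* $t\in\{1,\dots,d-1\}$ and a *bit* $\ell\in\{1,\dots,r\}$.

**Lemma 2.** In polynomial time we can assign addresses on $b$ pages and partition the clauses into a set $Z$ of nonempty *groups* so that distinct variables occurring in the same group lie on distinct pages, and
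$$bd+|Z|\le(1+o(1))\,\mu/r.\tag{3}$$

*Proof.* Greedily color the variables with $k\Delta$ colors so that variables sharing a clause get different colors. Cut each color class into as few pages as possible, each with at most $(d-1)r$ variables. Then $b\le k\Delta+\mu/((d-1)r)$.

A page meets at most $\Delta dr$ clauses, so each clause shares a page with fewer than $k\Delta dr$ others. A second greedy coloring gives at most $k\Delta dr$ groups such that no two clauses in a group share a page. Since $dr=o(\mu/r)$, inequality (3) follows. ∎

We add to $\varphi$ two new variables, each with a unit clause. They go into cells 1 and 2 of a new *spare page*, and each new clause forms its own *spare group*. This affects neither satisfiability nor (3). It serves only to obtain exactness in Section 4.

Represent page $j$ by an ordered set $X_j$ of $d$ players, and let $X$ be the disjoint union of these sets. Define a game on $X$ by
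$$F(T)=\sum_j|T\cap X_j|^2.$$
A *labeling* is a vector $\lambda\in\{0,\dots,d-1\}^X$ that is nondecreasing on each page. There are $\binom{2d-1}{d}^b\le4^{|X|}$ labelings.

**Definition 5.** *(Witness)* Fix a labeling $\lambda$. A set $W\subseteq X$ is a witness for a group $g$ if:

- $W$ avoids all pages that carry no variable of $g$;
- $|W\cap X_j|=t$ whenever a variable of $g$ has address $(j,t,\ell)$;
- all clauses of $g$ are satisfied when each such variable is set to the $\ell$th binary digit of $\lambda(W\cap X_j)\bmod d$.

A witness is nonempty and contains no whole page. Let $\chi_g(T)$ be 1 if $T$ is a witness for $g$, and 0 otherwise. For $x\in\mathbb R^X$ define
$$\beta_g(x)=\max_{T\subseteq X}\bigl(F(T)+\chi_g(T)-x(T)\bigr)-\max_{T\subseteq X}\bigl(F(T)-x(T)\bigr).\tag{4}$$
Clearly $0\le\beta_g(x)\le1$.

**Theorem 3.** *(Encoding)*

1. If $\varphi$ is unsatisfiable, then $\sum_{g\in Z}\beta_g(x)\le|Z|-1$ for every labeling and every $x\in\mathbb R^X$.
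2. If $\varphi$ is satisfiable, then for some labeling there is an $x\in C(F)\cap[0,2d]^X$ with $\beta_g(x)=1$ for all $g\in Z$.

*Proof.* 1. Suppose the sum exceeds $|Z|-1$. Then every $\beta_g(x)$ is positive. So each group $g$ has a witness $W_g$ at which $F(T)-x(T)$ is less than 1 below its maximum.

This function is a sum of independent terms, one for each page. Hence each $W_g\cap X_j$ is less than 1 below the maximum on page $j$. By Lemma 1(2), two such subsets of $X_j$ of equal size are equal. Every variable therefore receives the same value from all groups in which it occurs, and these values satisfy $\varphi$.

2. Fix a satisfying assignment and a page. Let $\alpha_t\in\{0,\dots,d-1\}$ have as binary digits the values of the variables in cell $t$, with unused digits zero. Put $\alpha_0=\alpha_d=0$. Label the page by the $d$ numbers $(\alpha_t-\alpha_{t-1})\bmod d$, sorted in nondecreasing order.

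Now list the players of the page so that the $t$th one has label $(\alpha_t-\alpha_{t-1})\bmod d$, and pay this player $2t-1$. Every subset $T$ of the page receives at least $|T|^2$, with equality for initial segments of the list. The initial segment of length $t$ has label sum $\alpha_t$ modulo $d$.

Doing this on all pages gives $x\in C(F)$. Each group has a witness $W$ that is a union of initial segments. Then $x(W)=F(W)$, and so $\beta_g(x)=1$. ∎

## 4 Core coincidence

We study three properties of an interval game $w$ together.

- **(CC)** The game $w$ is core-coincident.
- **(LC)** Every selection of $w$ has a large core.
- **(EX)** Every selection of $w$ is extendable.

For classical games, (LC) and (EX) are ordinary largeness and extendability.

### 4.1 Positive results

Call a system $Ax\ge a$ *ternary* if $A$ has entries in $\{-1,0,1\}$ and $a$ is rational.

**Lemma 3.** The vertices of a polyhedron given by a ternary system in $D$ variables can be listed in time $O^*(2^DD!)$.

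*Proof.* We may assume that the polyhedron is nonempty and $A$ has rank $D$, since otherwise there are no vertices. Subtract $\varepsilon^i$ from the $i$th right-hand side, for a sufficiently small $\varepsilon>0$. This is the standard lexicographic perturbation [17]. Every vertex of the new polyhedron has exactly $D$ tight inequalities, and every original vertex is obtained from one of these bases by setting $\varepsilon=0$. The graph of the new polyhedron is connected and can be searched by pivoting, in polynomial time per vertex.

We count the vertices as in [7]. To each vertex assign the simplex spanned by the origin and its $D$ tight rows. These simplices lie in the normal cones of distinct vertices, so their interiors are disjoint. Each has integer vertices, hence volume at least $1/D!$, and all lie in $[-1,1]^D$. There are thus at most $2^DD!$ of them. ∎

**Lemma 4.** Let $\Sigma_0,\dots,\Sigma_m$ be ternary systems in $D$ variables. Let $R$ consist of the solutions of $\Sigma_0$ at which, for each $i\ge1$, some inequality of $\Sigma_i$ is tight or violated. If $R$ is compact, then we can maximize a linear function over $R$, or find that $R$ is empty, in time
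$$O^*\bigl(\min\{2^m,(m+1)^D\}\,2^DD!\bigr).$$

*Proof.* If $R$ is nonempty, the maximum is attained at an extreme point $x\in R$ of its convex hull. Let $J$ be the set of those $i\ge1$ for which $x$ satisfies $\Sigma_i$. Each of these systems has an inequality tight at $x$.

The rows tight at $x$ in $\Sigma_0$ and in the systems $\Sigma_i$, $i\in J$, have rank $D$. Otherwise a short segment centered at $x$ would keep these rows tight and preserve all strict inequalities and violations. That segment would lie in $R$, contradicting extremality.

Choosing $D$ independent tight rows shows that $x$ is a vertex of the polyhedron defined by $\Sigma_0$ and at most $D$ other systems. Apply Lemma 3 to each such choice and return the best vertex that lies in $R$. ∎

**Theorem 4.** Each of (CC), (LC) and (EX) can be decided in time $O^*(n!)$.

*Proof.* (CC): List the vertices of the polytope (2). Test each for membership in (1) by linear programming. This suffices because (1) is convex.

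(LC): Let $R$ be the set of those $x\in U(\underline w)$ for which every player lies in a proper coalition $S$ with $x(S)\le\overline w(S)$. We claim that (LC) fails if and only if some $x\in R$ has $x(N)>\underline w(N)$.

If the core of a selection $v$ is not large, take a minimal vector of $U(v)$ outside the core. Conversely, given such an $x$, put $v(N)=\underline w(N)$ and $v(S)=\min\{x(S),\overline w(S)\}$ for $S\neq N$. Then $x$ is minimal in $U(v)$ and lies outside $C(v)$. The set $R$ is compact, so Lemma 4 applies with $m=D=n$.

(EX): We claim that (EX) is equivalent to the following condition. For every nonempty $S\subsetneq N$, each $x\in\mathcal{SC}(w|_S)$ has an extension $y\in\mathbb R^N$ with
$$y(N)=\underline w(N),\qquad y(T)\ge\overline w(T)\quad\text{for all }T\not\subseteq S,\ T\ne N.$$
For necessity, complete a selection of $w|_S$ by these worths. For sufficiency, let $v$ be a selection and $x\in C(v|_S)$. Take the extension $y$ and add $v(N)-\underline w(N)$ to the payoff of a player outside $S$. The result lies in $C(v)$.

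The vectors $x$ having such an extension form a convex set. So one linear program for each vertex of each $\mathcal{SC}(w|_S)$ decides (EX). ∎

### 4.2 Negative results

The following is our main result.

**Theorem 5.** Let $c>0$, and suppose that one of the following can be decided in time $O^*((n!)^c)$:

- core coincidence of interval games in which all selections are exact and only $w(N)$ is non-degenerate;
- largeness of the core of exact classical games;
- extendability of exact classical games.

Then for every $k$ and every $\gamma>0$, $k$-SAT with $\mu$ variables can be solved in time $O(2^{(c+\gamma)\mu})$.

Take $\varphi$ and a labeling as in Section 3. Let $N=X\cup Z$, so that each group is one further player. Let $P\subseteq\mathbb R^N$ be the polyhedron defined by
$$\begin{aligned}
x(T)&\ge|T|^2&&\text{for every subset $T$ of a page},\\
x_g&\ge0&&\text{for every }g\in Z,\\
x_g+x(W)&\ge F(W)+1&&\text{for every $g\in Z$ and every witness $W$ for $g$}.
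\end{aligned}$$
It is closed upwards and lies in the nonnegative orthant. Every $x\in P$ satisfies $x(T)\ge F(T)$ for all $T\subseteq X$.

**Lemma 5.** A vector $x$ is minimal in $P$ if and only if $x|_X\in C(F)$ and $x_g=\beta_g(x|_X)$ for all $g\in Z$.

*Proof.* If $x|_X\in C(F)$, then the second maximum in (4) is zero. In this case $\beta_g(x|_X)$ is exactly the least value of $x_g$ that $P$ allows. Moreover, any $y\in P$ with $y\le x$ has $y(X)\ge F(X)=x(X)$, and so agrees with $x$ on $X$. It remains to prove that every minimal $x$ has $x(X_j)=d^2$ on every page $j$.

Freeze the coordinates of $x$ outside $X_j$. A witness inequality with $T=W\cap X_j\neq\emptyset$ then reads
$$x(T)\ge|T|^2+1-x_g-\bigl(x(W\setminus X_j)-F(W\setminus X_j)\bigr).$$
Its right-hand side is at most $|T|^2+1$, and $T\ne X_j$.

For nonempty $T\subseteq X_j$, let $u(T)$ be the largest of $|T|^2$ and all these right-hand sides for $T$. Then $u$ is a selection of the game $q$ from Lemma 1, and $x|_{X_j}$ is minimal in $U(u)$. The game $u$ is convex, so its core is large by Theorem 1. Hence $x(X_j)=u(X_j)=d^2$. ∎

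Define a game $v$ by
$$v(S)=\min_{x\in P}x(S)\quad(S\ne N),\qquad v(N)=F(X)+|Z|-1.$$
Let $w$ agree with $v$ on proper coalitions, and put $w(N)=[v(N),v(N)+1]$. All inequalities defining $P$ concern proper coalitions, so
$$U(v)=\{x\in P:x(N)\ge v(N)\}.\tag{5}$$

**Lemma 6.** Every selection of $w$ is exact.

*Proof.* Fix $S\subsetneq N$. It suffices to find $x\in P$ with $x(S)=v(S)$ and $x(N)\le v(N)$. The rest of the grand coalition's worth can then be given to a player outside $S$.

Start with a minimal vector $x$ of $P$ that minimizes $x(S)$. Let $X_0$ be the spare page, and let $N_0$ consist of $X_0$ and the two spare groups. No defining inequality of $P$ involves both $N_0$ and its complement, so we may change $x$ on $N_0$ independently.

Put $T=S\cap X_0$ and $t=|T|$. Pay $t$ to each player of $T$, pay $d+t$ to each player of $X_0\setminus T$, and pay $\chi_g(T)$ to each spare group $g$. A set $T'\subseteq X_0$ with $a$ players in $T$ and $a'$ outside $T$ then has
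$$x(T')-|T'|^2=a(t-a)+a'(d-t-a')+2a'(t-a).$$
This is a nonnegative integer, and it vanishes exactly for $T'\in\{\emptyset,T,X_0\}$. So the new vector lies in $P$.

The set $T$ is a witness for at most one spare group, because their witnesses have different sizes. Thus $x(S\cap N_0)$ equals $t^2+1$ if $T$ is a witness for a spare group in $S$, and $t^2$ otherwise. No vector of $P$ pays $S\cap N_0$ less, so still $x(S)=v(S)$.

Finally, $x(X)=F(X)$, every group receives at most 1, and some spare group receives 0. Hence $x(N)\le v(N)$. ∎

**Lemma 7.** If $\varphi$ is unsatisfiable, then for every labeling $v$ has a large core, $v$ is extendable and $w$ is core-coincident. If $\varphi$ is satisfiable, then for some labeling all three statements fail.

*Proof.* Let $\varphi$ be unsatisfiable and $y\in U(v)$. Choose a minimal vector $x\le y$ of $P$. By Lemma 5 and Theorem 3,
$$x(N)=F(X)+\sum_g\beta_g(x|_X)\le v(N)\le y(N).$$
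By (5), the segment from $x$ to $y$ contains a point of $C(v)$. So the core is large, and $v$ is extendable.

In particular, every $y\in\mathcal{SC}(w)$ lies above an element of $C(\underline w)=C(v)$. Adding $\overline w(N)-y(N)$ to one coordinate of $y$ gives an element of $C(\overline w)$ above $y$. Thus $w$ is core-coincident.

Now let $\varphi$ be satisfiable. For some labeling, Theorem 3 and Lemma 5 give a minimal vector $x$ of $P$ with $x_g=1$ for all $g$, and so with $x(N)=v(N)+1$. This vector belongs to $\mathcal{SC}(w)\subseteq U(v)$, but no element of $C(v)$ lies below it. Hence the core of $v$ is not large and $w$ is not core-coincident.

Since $v(X)=F(X)$, we also have $x|_X\in C(v|_X)$. Any extension of $x|_X$ within $P$ pays every group at least 1, so its total exceeds $v(N)$. Hence $v$ is not extendable. ∎

*Proof of Theorem 5.* Fix $k$ and a small $\delta>0$. Apply Theorem 2, and discard any formula with an empty clause. For each remaining formula and each labeling, construct $v$ and $w$ and run the assumed algorithm. Lemma 6 shows that these are admissible inputs. By Lemma 7, the original formula is satisfiable if and only if some answer is negative.

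By (3), each game has
$$n\le(1+o(1))\frac{\mu}{(1-\delta)\log\mu},\qquad\text{so}\qquad\log n!\le n\log n\le(1+o(1))\frac{\mu}{1-\delta}.$$
There are at most $4^n$ labelings per formula, and each table is computed by at most $2^n$ linear programs of size $2^{O(n)}$. All factors $2^{O(n)}$ are $2^{o(\mu)}$. The total time is therefore at most
$$2^{\left(\delta+\frac{c}{1-\delta}+o(1)\right)\mu}.$$
Choose $\delta$ with $\delta+c/(1-\delta)<c+\gamma$. ∎

**Corollary 1.** Under SETH, none of (CC), (LC) and (EX) can be decided in time $O^*((n!)^{1-\varepsilon})$ for any $\varepsilon>0$. Under ETH, none can be decided in time $O^*(2^{o(n\log n)})$.

In particular, under ETH no necessary and sufficient condition for core coincidence can be checked in time polynomial in the table. Some complexity assumption is needed here. A vertex of (2) outside (1) certifies non-coincidence, so the problem is in coNP.

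*Note.* The core-coincident games of Lemma 7 meet the printed hypotheses of the non-coincidence theorem in [4, Section 4.2]. So do all classical games with a nonempty core, which are core-coincident by [4, Section 4.1]. That theorem therefore needs an additional hypothesis. We do not use it.

## 5 The prekernel

**Preliminaries and definitions.** The range of a player's Shapley value over all selections is given by a closed formula [4]. We ask for the corresponding bounds for the prekernel.

**Definition 6.** *(Prekernel)* The *excess* of $S$ at $x$ is $v(S)-x(S)$. For $i\ne j$, the *surplus* $s_{ij}$ is the largest excess of a coalition containing $i$ but not $j$. The prekernel of $v$ consists of all $x$ with $x(N)=v(N)$ and $s_{ij}=s_{ji}$ for all $i\neq j$.

The prekernel always contains the prenucleolus. The prenucleolus equals the nucleolus whenever it gives each player $i$ at least $v(\{i\})$; see [16].

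Since $s_{ij}=\max_{S\subseteq N\setminus\{i,j\}}\bigl(v(S\cup\{i\})-x(S)\bigr)-x_i$, every prekernel element satisfies
$$|x_i-x_j|\le\max_{S\subseteq N\setminus\{i,j\}}|v(S\cup\{i\})-v(S\cup\{j\})|.\tag{6}$$

**Definition 7.** *(Selection prekernel)* The selection prekernel $\mathcal{SPK}(w)$ is the union of the prekernels of all selections of $w$.

**Theorem 6.** The minimum and the maximum of a player's payoff over $\mathcal{SPK}(w)$ can be computed in time $O^*(2^{O(n\log n)})$.

*Proof.* We sort the points by the order of their surpluses, in the spirit of Maschler and Peleg [15]. A *pattern* is a spanning tree on $N$ with a surjection from its edges onto a set of *ranks* $\{1,\dots,h\}$. There are at most $n^{2n}$ patterns.

Let $\rho(i,j)$ be the largest rank on the path from $i$ to $j$. For $\emptyset\ne S\subsetneq N$ put $\rho(S)=\min\{\rho(i,j):i\in S,\ j\notin S\}$. Let $R$ be the set of pairs $(x,\tau)\in\mathbb R^N\times\mathbb R^h$ such that:

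1. $x(N)\in w(N)$ and $\tau_1\le\dots\le\tau_h$;
2. $\underline w(S)-x(S)\le\tau_{\rho(S)}$ for all $\emptyset\ne S\subsetneq N$;
3. for all $i\ne j$, some $S$ with $i\in S$, $j\notin S$ and $\rho(S)=\rho(i,j)$ has $\overline w(S)-x(S)\ge\tau_{\rho(S)}$.

We claim that $\mathcal{SPK}(w)$ is the union, over all patterns, of the projections of $R$ to $\mathbb R^N$.

Given $(x,\tau)\in R$, put $v(N)=x(N)$ and $v(S)=\min\{\overline w(S),\,x(S)+\tau_{\rho(S)}\}$ for $\emptyset\ne S\subsetneq N$. This is a selection, and its surpluses at $x$ are $s_{ij}=\tau_{\rho(i,j)}=s_{ji}$. So $x\in\mathcal{SPK}(w)$.

Conversely, let $x$ lie in the prekernel of a selection. Take a minimum spanning tree for the symmetric weights $s_{ij}$. Let $\tau_1<\dots<\tau_h$ be the distinct weights of its edges, and rank the edges accordingly. By the definition of surplus, $s_{il}\le\max\{s_{ij},s_{jl}\}$ for distinct $i,j,l$. Hence $s_{ij}\le\tau_{\rho(i,j)}$, and minimality of the tree gives equality.

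Every $S$ thus has excess at most $\tau_{\rho(S)}$, which gives condition 2. A coalition $S$ attaining $s_{ij}$ has $\tau_{\rho(i,j)}\le\tau_{\rho(S)}$ and $\rho(S)\le\rho(i,j)$. So $\rho(S)=\rho(i,j)$, which gives condition 3. This proves the claim.

Each $R$ is closed. It is bounded by (6) and because every coordinate of $\tau$ is a surplus. Apply Lemma 4 to each pattern, with $D<2n$ and $m<n^2$. ∎

**Theorem 7.** Under ETH, the maximum of a player's payoff over $\mathcal{SPK}(w)$ cannot be computed in time $O^*(2^{o(n\log n)})$. This holds even if the prekernel of every selection consists of its nucleolus alone.

*Proof.* Take $\varphi$ and a labeling as in Section 3. The players form $m=|X|+|Z|+1$ pairs $\{p^+,p^-\}$, numbered $p=1,\dots,m$. The first $|X|$ are *input pairs*, and their plus players are identified with $X$. Next comes one pair for each group $g\in Z$. The last pair is the *output pair*. Put $Z^-=\{g^-:g\in Z\}$.

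A coalition *splits* a pair if it contains exactly one of its members. Coalitions that split no pair have worth 0. For any other $S$, let $\pi(S)$ be the last pair that it splits, and give $S$ the worth $f(S)-\Lambda\pi(S)$, where $f(S)$ is as follows.

| $p=\pi(S)$ | $p^+\in S$ | $p^-\in S$ |
|---|---|---|
| input pair | $[0,4d]$ | $0$ |
| group $g$ | $F(S\cap X)+\chi_g(S\cap X)$ | $F(S\cap X)$ |
| output pair | $\lvert Z\rvert$ | $\lvert Z\rvert-\lvert S\cap Z^-\rvert$ |

All values of $f$ lie in $[0,B]$ for $B=F(X)+4d+|Z|$. We set $\Lambda=(m+2)B$. Fix a selection, so that each $f(S)$ is a number, and let $x$ lie in its prekernel.

*Every pair receives 0 in total.* Put $\sigma_p=x_{p^+}+x_{p^-}$ and $E=\sum_p\max\{0,-\sigma_p\}$. By (6), $|x_{p^+}-x_{p^-}|\le B$. So each member of pair $p$ receives at least $\min\{0,\sigma_p\}-B/2$. A coalition that splits a pair therefore has excess at most $B-\Lambda+E+mB/2<E$.

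The numbers $\sigma_p$ sum to zero. Suppose that $\sigma_p<0<\sigma_q$. The union of all pairs with negative total shows that $s_{p^+q^+}\ge E$. Every coalition containing $q^+$ has excess below $E$, so $s_{q^+p^+}<E$. This is a contradiction. Hence all $\sigma_p$ vanish, and $|x(S)|\le mB/2$ for every $S$.

*The payoffs are determined pair by pair.* Since $\Lambda>(m+1)B$, both surpluses between $p^+$ and $p^-$ are attained at coalitions with $\pi(S)=p$. Let $N_{<p}$ be the union of the pairs before $p$. Equality of the two surpluses gives
$$2x_{p^+}=M_p^+-M_p^-,\qquad M_p^\pm=\max\{f(S)-x(S\cap N_{<p}):\pi(S)=p,\ p^\pm\in S\}.\tag{7}$$
By induction on $p$, the prekernel is a single point. It is the nucleolus, because $x_i\ge-B/2$ while each singleton has worth at most $B-\Lambda$.

*The payoff of the output pair.* For a group $g$, the players of $N_{<g}\setminus X$ contribute equally to both maxima in (7). Hence $2x_{g^+}=\beta_g(x|_X)$.

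For the output pair, including $g^-$ gains $\beta_g(x|_X)/2\ge0$ in $M_m^+$ and $\beta_g(x|_X)/2-1<0$ in $M_m^-$. All other players contribute equally to both. Therefore
$$4x_{m^+}=\sum_{g\in Z}\beta_g(x|_X).$$

Every $\xi\in[0,2d]^X$ occurs as $x|_X$ for some selection. By (7), it suffices to select $f(S)=2\xi_{p^+}$ whenever $p=\pi(S)$ is an input pair and $p^+\in S$.

By Theorem 3, the maximum of $4x_{m^+}$ over $\mathcal{SPK}(w)$ equals $|Z|$ for some labeling if $\varphi$ is satisfiable. Otherwise it is at most $|Z|-1$ for all labelings.

The game has $n=2m=O(\mu/\log\mu)$ players. Running an $O^*(2^{o(n\log n)})$ algorithm on all labelings would thus decide $\varphi$ in time $2^{o(\mu)}$. Together with Theorem 2 for arbitrarily small $\delta$, this contradicts ETH. ∎

## 6 Conclusion and future research

For games given by their full tables, we obtained the following.

- Core coincidence can be decided in time $O^*(n!)$, and under SETH the exponent of $n!$ cannot be lowered (Theorems 4 and 5).
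- The same holds for largeness and extendability, whether we ask about one exact classical game or about all selections of an interval game.
- Under ETH, finding a player's extreme payoffs in the selection prekernel takes time $2^{\Theta(n\log n)}$, up to polynomial factors (Theorems 6 and 7).

We have not determined the constant in the last exponent. For the range of the nucleolus over the selections of an arbitrary interval game we have only the lower bound, and we do not know whether it is tight. We also do not know whether this range can be computed in polynomial time for selection convex games.
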